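# Combining Quantile Forecasts at All Levels Without Knowing the Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an arbitrary real-valued time series and $M$ candidate forecasts. Each candidate is a continuous, strictly increasing standardization of the next response, for example by a predicted location and scale. We construct a combined forecast whose cumulative loss over $T$ periods is, with high probability, at most a universal constant times that of the best candidate, plus a remainder of order $\log M+\log^2T$. The best candidate is allowed the best fixed error distribution, chosen in hindsight among all distributions. The loss is Le Cam's divergence restricted to monotone tests, and it bounds the squared standardized conditional coverage error at all probability levels at once. No moment, smoothness, stationarity or mixing condition is needed, and the order of the remainder is optimal for this loss, up to the trivial bound $T$. In a location-scale model with i.i.d. errors, exact forecasts of two distinct quantiles therefore suffice for all levels. If the error law also has a finite Csörgő–Révész constant, as every log-concave law does, we obtain a Hellinger oracle inequality for location and scale, up to affine normalization, without estimating the error density.

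*Key words and phrases:* Adaptive estimation, aggregation of estimators, conditional coverage, oracle inequality, quantile profile, Value-at-Risk.

## 1. Introduction

A forecast of the $\tau$-quantile should cover the response with probability $\tau$, given what is known when the forecast is made. Growth charts and risk reports require this at many levels, including extreme ones. We review what is known about combining such forecasts and then state our problem.

### 1.1. A background on combining quantile forecasts

Shan and Yang (2009) combined quantile estimators by exponential weighting under the check loss. At one fixed level, and under moment and boundedness conditions, they bounded the cumulative excess risk by a multiple of $\sqrt{T\log M}$. Their motivation was broader. They wanted the whole quantile profile, they did not want to specify an error density, and they judged their data examples by coverage across levels.

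Later work includes level-dependent weighting (Berrisch and Ziel (2023), Fakoor et al. (2023)) and square-root regret bounds for families of proper quantile losses (Kim et al. (2026)). Online conformal methods control the long-run frequency of coverage (Gibbs and Candès (2021)). That frequency can be correct while the conditional coverage is wrong on every day.

### 1.2. Combination and the error distribution

If the error density is specified, likelihood weights give a cumulative remainder of order $\log M$ (Yang (2001)). Robust tests give similar results in Hellinger distance (Birgé (2006), Baraud, Birgé and Sart (2017)). They accommodate an unknown density through a model for it, and the bounds then include the cost of that model.

Adaptation without this cost is classical in regular parametric problems (Stone (1975), Bickel (1982)). Finite-sample results have been obtained for symmetric log-concave errors, by Compton and Valiant (2025) and Wang and Gao (2026) for a location parameter, and by Compton and Schramm (2026) for linear regression. These papers use the fact that half-lines or quantiles capture the Hellinger distance between shifts. They treat independent observations.

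### 1.3. Problem of interest

Let $(\mathcal F_t)$ be a filtration and let $Y_t$ be real and $\mathcal F_t$-measurable. The predictors for $Y_t$ are included in $\mathcal F_{t-1}$. Write $P_t$ for the law of $Y_t$ given $\mathcal F_{t-1}$.

At time $t$, candidate $j\in\{1,\dots,M\}$ supplies an $\mathcal F_{t-1}$-measurable, continuous, increasing bijection $r_{j,t}:\mathbb R\to\mathbb R$. There are two main examples:

- $r_{j,t}(y)=(y-m_{j,t})/\sigma_{j,t}$, for a location forecast and a positive scale forecast;
- $r_{j,t}=\operatorname{logit}G$, for a continuous, strictly increasing forecast distribution function $G$.

Together with an error law $F$, the candidate yields the quantile profile $\tau\mapsto r_{j,t}^{-1}(F^{-1}(\tau))$. In the second example, the logistic law returns the original forecast, and other choices of $F$ recalibrate it. We want to forecast nearly as well as the best pair $(j,F)$, with $F$ unrestricted.

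The case considered by Shan and Yang is
$$Y_t=m_t+\sigma_t\epsilon_t, \tag{1.1}$$
where $m_t$ and $\sigma_t>0$ are $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$ with law $F_0$. We assume (1.1) only where we say so.

Section 2 introduces the loss. Section 3 gives the procedure, the oracle inequality and a matching lower bound. Section 4 treats model (1.1), Section 5 treats i.i.d. observations, and Section 6 concludes. Proofs are in the Appendix. The letters $C$ and $c$ denote positive universal constants whose values may change.

## 2. A Loss for the Whole Quantile Profile

For laws $P,Q$ on $\mathbb R$, write $P\phi=\int\phi\,dP$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Define
$$D_+(P,Q)=\sup_\phi\{2(P-Q)\phi-(P+Q)\phi^2\},\qquad D(P,Q)=D_+(P,Q)+D_+(Q,P),$$
where $\phi$ ranges over bounded nondecreasing functions.

Without the monotonicity restriction, the supremum is Le Cam's divergence $\int(dP-dQ)^2/(dP+dQ)$, which lies between $h^2$ and $2h^2$. With it, $D_+$ is the squared $L_2(P+Q)$ norm of the isotonic regression of $(dP-dQ)/(dP+dQ)$. Thus $D$ equals Le Cam's divergence whenever the likelihood ratio is monotone.

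Variational formulas over restricted classes are standard (Nguyen, Wainwright and Jordan (2010)). A monotone projection plays a related role for score functions in Feng et al. (2024).

For the forecast quantile $q=Q^{-1}(\tau)$, define the coverage error
$$e_\tau(P,Q)=\operatorname{dist}\big(\tau,\,[P(-\infty,q),\,P(-\infty,q]]\big).$$
For continuous $P$ this is $|P(-\infty,q]-\tau|$.

Some of our results use the following condition of Csörgő and Révész (1978), where $\kappa\ge1$.

**Condition CR($\kappa$).** The law $F$ is carried by an open interval on which it has a positive, locally Lipschitz density $f$, and $F(1-F)|f'|/f^2\le\kappa$ almost everywhere on that interval.

Log-concave laws satisfy CR(1), because $f\circ F^{-1}$ is concave. They include the normal, double exponential, exponential and uniform laws. Every gamma law and every Student law satisfies the condition for some finite $\kappa$.

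**Proposition 1.** *(a) For all $P,Q$,*
$$\sup_{0<\tau<1}\frac{e_\tau(P,Q)^2}{2\tau(1-\tau)+e_\tau(P,Q)}\le D(P,Q)\le4h^2(P,Q).$$
*(b) If $P$ and $Q$ are increasing affine images of one law satisfying CR($\kappa$), then $h^2(P,Q)\le768\,\kappa^2D(P,Q)$.*

## 3. Combining Quantile Estimators for Time Series

### 3.1. Weighting based on monotone tests

Divide time into epochs $W_e=\{2^e,\dots,2^{e+1}-1\}$, $e\ge0$. For $t\in W_{e+1}$ put $W(t)=W_e$. Start with $w_{j,1}=1/M$ and set $\lambda=1/288$. At time $t$, proceed as follows.

1. Let $\hat F_{j,t}$ be the empirical law of the residuals $r_{j,s}(Y_s)$, $s\in W(t)$. For $t=1$ use the point mass at zero. Let $G_{j,t}$ be the image of $\hat F_{j,t}$ under $r_{j,t}^{-1}$.

2. Partition $\mathbb R$ into the atoms of $G_{1,t},\dots,G_{M,t}$ and the open intervals that they leave. Choose one point in each part. Find a saddle point of
$$\sum_jw_{j,t}\big\{2(Q-G_{j,t})(\phi_j+\psi_j)-(Q+G_{j,t})(\phi_j^2+\psi_j^2)\big\}. \tag{3.1}$$
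The minimum is over laws $Q$ on the chosen points. The maximum is over nondecreasing $\phi_j$ and nonincreasing $\psi_j$ that take values in $[-1,1]$ and are constant on each part.

3. Report the minimizing law $Q_t$, with quantiles $\hat q_{\tau,t}=Q_t^{-1}(\tau)$.

4. With the maximizing functions, put
$$u_{j,t}=2\phi_j-\phi_j^2+2\psi_j-\psi_j^2,\qquad g_{j,t}=Q_tu_{j,t}-u_{j,t}.$$
After observing $Y_t$, set $w_{j,t+1}\propto w_{j,t}\{1+\lambda g_{j,t}(Y_t)\}$.

The function (3.1) is linear in $Q$ and concave in the $\phi_j,\psi_j$, on compact convex sets of finite dimension. A saddle point therefore exists, and we fix a measurable choice. The law $Q_t$ minimizes $\sum_jw_{j,t}D(Q,G_{j,t})$ among laws on the chosen points. Its quantiles never cross.

**Remark.** Step 1 is filtered historical simulation (Barone-Adesi, Giannopoulos and Vosper (1999)). Choosing a forecast against which a mixture of bets cannot gain is the idea of defensive forecasting (Vovk, Takemura and Shafer (2005)). Bousquet, Kane and Moran (2019) use minimax duality in a similar way for total variation. The product update follows Cesa-Bianchi, Mansour and Stoltz (2007).

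### 3.2. Oracle inequalities on performance

Let $P_t^j$ be the conditional law of the residual $r_{j,t}(Y_t)$. The loss of the best candidate with its best error law is
$$\mathcal A_T=\min_j\inf_F\sum_{t=1}^TD(P_t^j,F).$$
The infimum is over all laws on $\mathbb R$, and both $j$ and $F$ may depend on the realized path. Since $D$ is invariant under $r_{j,t}$, the summand is the loss of the profile $r_{j,t}^{-1}(F^{-1}(\cdot))$ as a forecast of $P_t$.

**Theorem 1.** *For every time series, all candidates as in Section 1.3, and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$\sum_{t=1}^TD(P_t,Q_t)\le B_T:=C\{\mathcal A_T+\log(M/\delta)+\log^2(2T)\}. \tag{3.2}$$
*Consequently, $\sum_{t\le T}ED(P_t,Q_t)\le C\{E\mathcal A_T+\log M+\log^2(2T)\}$.*

**Corollary 1.** *On the event (3.2), for every sequence of levels $\tau_1,\dots,\tau_T$,*
$$\sum_{t=1}^Te_{\tau_t}(P_t,Q_t)\le\Big\{2B_T\sum_{t=1}^T\tau_t(1-\tau_t)\Big\}^{1/2}+B_T.$$

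**Theorem 2.** *For all $M,T\ge1$ and every forecasting procedure, there are $M$ deterministic location-scale candidates and a model (1.1), with $F_0$ satisfying CR($8\pi$), such that $\mathcal A_T=0$ and*
$$\sum_{t=1}^TED(P_t,Q_t)\ge c\min\{T,\ \log M+\log^2(2T)\}.$$

**Remarks.**

1. The levels in Corollary 1 may be chosen each day by someone who knows $P_t$. Errors on different days do not cancel. If $\mathcal A_T=0$, the average *relative* coverage error at a small level $\tau$ is small as soon as $T\tau$ is much larger than $\log(M/\delta)+\log^2T$.

2. The two parts of the remainder add. Each of the $M$ candidates has its own unknown error law, but only one such law is paid for.

3. Theorem 1 is false with $h^2$ in place of $D$. With $M=1$ and i.i.d. data, it would give an estimator that is uniformly Hellinger consistent over all laws.

4. If $P_t$ has a density of at least $a>0$ between the true and the forecast $\tau$-quantiles, the conditional excess check risk is at most $e_\tau^2/a\le3D(P_t,Q_t)/(2a)$. In general, Theorem 1 and the inequalities of Shan and Yang concern different losses, and we do not claim to recover their leading constant one.

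## 4. The Location-Scale Model

### 4.1. Two good levels suffice

Shan and Yang observed that different procedures are best at different levels. Under (1.1), accuracy at two levels can be transferred to all the others.

Suppose that we have $K$ forecasts $\tilde q_{k,t}$, each aimed at its own level $\tau_k$. For every ordered pair $(k,k')$, form the candidate $r(y)=(y-\tilde q_{k,t})/s$. Here $s=\tilde q_{k',t}-\tilde q_{k,t}$ if this is positive, and $s=1$ otherwise. Put
$$\xi_k=F_0^{-1}(\tau_k),\qquad \Delta_{k,t}=(\tilde q_{k,t}-m_t)/\sigma_t-\xi_k.$$

**Corollary 2.** *Assume (1.1), use these $M=K^2$ candidates, and let $\xi_k<\xi_{k'}$.*

*(a) If $\Delta_{k,t}=\Delta_{k',t}=0$ for all $t\le T$, then $\mathcal A_T=0$, whatever $F_0$ is.*

*(b) Suppose that $h^2(F_0,\mathcal L(a+b\epsilon))\le I\{a^2+(b-1)^2\}$ for all $a$ and all $b>0$. Then $\mathcal A_T\le C'\sum_{t\le T}(\Delta_{k,t}^2+\Delta_{k',t}^2)$, where $C'$ depends only on $I$, $\xi_k$ and $\xi_{k'}$.*

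Here $\mathcal L$ denotes the law, with $\epsilon\sim F_0$. The condition in (b) holds when the Fisher informations for location and scale are finite. The two good forecasts may come from different methods, and we need not know which they are.

### 4.2. Hellinger accuracy without the density

Let the candidates be of location-scale form. Then
$$P_t^j=\mathcal L(a_{j,t}+b_{j,t}\epsilon),\qquad a_{j,t}=\frac{m_t-m_{j,t}}{\sigma_{j,t}},\qquad b_{j,t}=\frac{\sigma_t}{\sigma_{j,t}}.$$
A constant pair $(a,b)$ can be absorbed into the unknown $F_0$, so a loss for location and scale needs a normalization. For $t\ge2$ we use
$$H_{j,t}=\frac1{|W(t)|}\sum_{s\in W(t)}h^2\Big(P_t,\ \mathcal L\big(m_{j,t}+\sigma_{j,t}(a_{j,s}+b_{j,s}\epsilon)\big)\Big).$$
This is the squared Hellinger error of candidate $j$ at time $t$, under the true error law, after normalizing the candidate to be exact on a random day of the preceding epoch.

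Let $Q_t^j$ be the image of $Q_t$ under $r_{j,t}$. Before seeing $Y_t$, select
$$\hat\jmath_t\in\arg\min_j\sum_{s\in W(t)}D(Q_t^j,Q_s^j).$$
This rule uses neither $F_0$ nor $\kappa$.

**Theorem 3.** *Assume (1.1), location-scale candidates, and CR($\kappa$) for $F_0$. With probability at least $1-\delta$, for all $T\ge2$,*
$$\sum_{t=2}^TH_{\hat\jmath_t,t}\le C\kappa^2\Big\{\min_j\inf_{a,\,b>0}\sum_{t=1}^Th^2\big(P_t,\mathcal L(m_{j,t}+\sigma_{j,t}(a+b\epsilon))\big)+\log\frac M\delta+\log^2(2T)\Big\}.$$

The benchmark is the best candidate equipped with the true error density. For comparison, the usual rate $n^{-2/3}$ for estimating a Lipschitz density would contribute a cumulative loss of order $T^{1/3}$. The theorem also covers irregular errors. For exponential errors, $h^2$ is linear rather than quadratic in a small shift, so the bound controls the location much more tightly than for normal errors.

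## 5. Independent Observations

Suppose that we have $2n$ i.i.d. copies of $(X,Y)$ and fixed candidates $r_j(x,\cdot)$, perhaps fitted on other data. Let $P_x$ and $P_x^j$ be the laws of $Y$ and of $r_j(x,Y)$ given $X=x$.

Compute the empirical residual laws $\hat F_j$ from the first $n$ observations and keep them fixed. Run Steps 2–4 on the other $n$ observations. The weights at step $t$ define a forecast $Q_{t,x}$ at every $x$. Let $\bar Q_x$ be the average of these $n$ laws.

**Theorem 4.** *For every law of $(X,Y)$, and a new $X$ independent of the data,*
$$ED(P_X,\bar Q_X)\le C\Big\{\min_j\inf_FED(P_X^j,F)+\frac{\log M+\log(2n)}n\Big\}.$$

## 6. Concluding Remarks

Restricting Le Cam's divergence to monotone tests gives a loss under which an arbitrary error law can be learned at logarithmic cost. The same loss controls conditional coverage at every level, and it is equivalent to squared Hellinger distance within the location-scale family of a Csörgő–Révész law. This is what lets one procedure serve the whole quantile profile of a dependent series without a model for the errors.

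Our constants are large and have not been optimized, and we report no numerical study. The lower bound concerns $D$. We do not claim that $\log^2T$ is necessary for the coverage error alone, or for the loss in Theorem 3.

## Appendix: Proofs

Throughout, $p_l=2^{-l}$. We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $1/\delta$ with probability at most $\delta$.

### A.1. Properties of the loss

The loss $D$ is symmetric, and it is jointly convex as a sum of suprema of linear functions. It is invariant under a common continuous monotone bijection of $\mathbb R$.

Put $S=P+Q$ and $\rho=d(P-Q)/dS\in[-1,1]$. The objective defining $D_+$ equals $\int\{\rho^2-(\rho-\phi)^2\}\,dS$. Hence we may restrict to $|\phi|\le1$, and $D\le4\min(1,h^2)$. Optimizing over multiples of $\phi$ gives, for every bounded monotone $\phi$,
$$\{(P-Q)\phi\}^2\le D(P,Q)\,(P+Q)\phi^2. \tag{A.1}$$

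**Lemma 1.** *(i) If $\phi$ is monotone and $|\phi|\le1$, then $P\phi^2\le2Q\phi^2+4D(P,Q)$. For a half-line $J$, $P(J)\le2Q(J)+2D(P,Q)$.*

*(ii) $D(P,Q)\le9\{D(P,R)+D(R,Q)\}$ for all laws $P,Q,R$.*

*(iii) If $J_1,\dots,J_L$ are left half-lines with $(P+Q)(J_l)\le8p_l$, then $\sum_l\{(P-Q)(J_l)\}^2/p_l\le96D(P,Q)$.*

**Proof.** (i) The function $\phi_+^2$ is monotone. With $x=P\phi_+^2$ and $y=Q\phi_+^2$, (A.1) gives $(x-y)^2\le D(x+y)$. Thus $|\sqrt x-\sqrt y|\le\sqrt D$, and $x\le2y+2D$. Add the same inequality for $\phi_-$.

(ii) Let $\eta=D(P,R)+D(R,Q)$. Take a monotone $\phi$ with $|\phi|\le1$, and put $s=(P+Q)\phi^2$. By (i), $R\phi^2\le s+2\eta$. By (A.1) and Cauchy–Schwarz,
$$(P-Q)\phi\le\{\eta(s+2R\phi^2)\}^{1/2}\le\{\eta(3s+4\eta)\}^{1/2}.$$
Hence $2(P-Q)\phi-s\le3\eta+(3s+4\eta)/3-s=13\eta/3$. Add the two directions of monotonicity.

(iii) Let $x_l=\{(P-Q)(J_l)\}_+/\sqrt{p_l}$ and $\phi=\sum_lx_lp_l^{-1/2}1_{J_l}$. Then $\phi$ is nonincreasing, $(P-Q)\phi=\sum x_l^2$, and
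$$(P+Q)\phi^2\le8\sum_{l,k}x_lx_k2^{-|l-k|/2}\le48\sum_lx_l^2.$$
By (A.1), $\sum x_l^2\le48D$. Interchange $P$ and $Q$ for the negative parts. ∎

**Proof of Proposition 1.** (a) Only the first inequality remains. If $e=e_\tau>0$, one of the two left half-lines ending at $Q^{-1}(\tau)$ has probabilities $a$ under $P$ and $b$ under $Q$, where $\tau$ lies between $a$ and $b$ and $|a-\tau|=e$. Two-valued tests give
$$D\ge\ell(a,b):=\frac{(a-b)^2}{a+b}+\frac{(a-b)^2}{2-a-b}.$$
The function $\ell(a,\cdot)$ is convex and vanishes at $a$, so $\ell(a,b)\ge\ell(a,\tau)$. With $\mu=(a+\tau)/2$,
$$\ell(a,\tau)=\frac{e^2}{2\mu(1-\mu)}\ge\frac{e^2}{2\tau(1-\tau)+e}.$$

(b) Identify $P$, $Q$ and $S=P+Q$ with their distribution functions. Put
$$\delta_-=\frac{|P-Q|}{S},\qquad \delta_+=\frac{|P-Q|}{2-S}.$$
The set $\{2p_l<S\le4p_l\}$ has $S$-mass $2p_l$. It contributes at most $\sup(P-Q)^2/(2p_l)$ to $\int\delta_-^2\,dS$, where the supremum is over that set. Lemma 1(iii) and its reflection give
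$$\int(\delta_-^2+\delta_+^2)\,dS\le96D. \tag{A.2}$$

Condition CR($\kappa$) implies
$$|\log f(y)-\log f(y')|\le\kappa\,|\operatorname{logit}F(y)-\operatorname{logit}F(y')|.$$
Let $b$ and $b'$ be the scale factors of $P$ and $Q$, and let $w=\frac12\log(b'/b)$. On the common support, $\rho=\tanh(w+z)$, where
$$|z|\le\kappa(\operatorname{artanh}\delta_-+\operatorname{artanh}\delta_+).$$
Since $\tanh$ is concave on $[0,\infty)$ and vanishes at zero,
$$|\rho-\tanh w|\le2\tanh(|z|/2)\le2\kappa(\delta_-+\delta_+).$$
Off the common support, one of $\delta_\pm$ equals one $S$-almost everywhere, so the final bound holds there too. Since $\int\rho\,dS=0$,
$$h^2\le\int\rho^2\,dS\le\int(\rho-\tanh w)^2\,dS\le8\kappa^2\int(\delta_-^2+\delta_+^2)\,dS.$$
Apply (A.2). ∎

### A.2. The weighting step

**Lemma 2.** *Apply Steps 2–4 to any $\mathcal F_{t-1}$-measurable, finitely supported laws $G_{j,t}$. With probability at least $1-\delta$, for all $j$ and $T$,*
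$$\sum_{t\le T}D(P_t,Q_t)\le63\sum_{t\le T}D(P_t,G_{j,t})+5184\log(M^2/\delta).$$

**Proof.** We have $|g_{j,t}|\le8$, so all weights are positive. At the saddle point, $Q_t$ minimizes $Q\sum_jw_{j,t}u_{j,t}$. Each $u_{j,t}$ is constant on the parts, so $\sum_jw_{j,t}g_{j,t}(y)\le0$ for every real $y$. The normalizing constants in Step 4 are therefore at most one, and
$$\prod_{t\le T}\{1+\lambda g_{j,t}(Y_t)\}\le M. \tag{A.3}$$

Fix $j$ and $t$, drop these indices, and put $A=D(Q,G)$ and $B=D(P,G)$. Because $Q$ and $G$ are carried by the chosen points, $\phi$ and $\psi$ attain the two suprema defining $A$. The same functions are admissible in the definition of $B$. Subtracting the two objectives gives
$$Pg=Qu-Pu\ge A-B.$$

Optimality under rescaling of $\phi$ and of $\psi$ gives $(Q+G)(\phi^2+\psi^2)=A$. By Lemma 1(i), $(P+Q)(\phi^2+\psi^2)\le2A+8B$. Since $u^2\le18(\phi^2+\psi^2)$,
$$Pg^2\le2(P+Q)u^2\le72A+288B.$$
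Now use $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and $\lambda=1/288$. This gives
$$P(1+\lambda g)^{-1}\le\exp\{-\lambda(A/2-3B)\}.$$

It follows that $\prod_t\exp\{\lambda(A_t/2-3B_t)\}/\{1+\lambda g_t(Y_t)\}$ is a supermartingale. Ville's inequality, a union bound over $j$, and (A.3) yield
$$\sum_{t\le T} A_t\le6\sum_{t\le T} B_t+576\log(M^2/\delta).$$
Finish with Lemma 1(ii). ∎

### A.3. Empirical laws of dependent residuals

For i.i.d. data, the order $(\log n)/n$ below is familiar from the concave majorant of the uniform empirical distribution function (Groeneboom and Pyke (1983)). We need an exponential bound for dependent data whose conditional laws vary.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be adapted to $(\mathcal G_s)$, with empirical law $\hat P$. Let $\bar P$ be the average of the conditional laws of $Z_s$ given $\mathcal G_{s-1}$, and let $F$ be a $\mathcal G_0$-measurable law. There is a $\mathcal G_n$-measurable $\Lambda\ge1$ with $E(\Lambda\mid\mathcal G_0)\le(2n)^C$ and*
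$$nD(\hat P,F)\le C\{nD(\bar P,F)+\log(2n)+\log\Lambda\}.$$

**Proof.** *Step 1: reductions.* We may assume that $F$ is continuous. Otherwise, replace $Z_s$ by $\iota(Z_s,V_s)$, where the $V_s$ are independent uniform variables and
$$\iota(z,v)=z+F(z-)+vF(\{z\}).$$
Transform $F$ in the same way; its image is continuous.

The variable $z$ is a nondecreasing function of $\iota(z,v)$, so $D(\hat P,F)$ cannot decrease. Averaging a monotone test over $v$ preserves its monotonicity and its means, and does not increase its second moments. So $D(\bar P,F)$ cannot increase. At the end, replace $\Lambda$ by $E(\Lambda\mid\mathcal G_n)$ and use Jensen's inequality.

Split each test into its positive and negative parts. By reflection, it then suffices to bound
$$U=\sup\{2|(\hat P-F)\phi|-F\phi^2:\ \phi\text{ nonincreasing},\ 0\le\phi\le1\}.$$
The variables $\Lambda$ for the two reflections are added.

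*Step 2: definition of $\Lambda$.* Let $L=\lceil\log_2(2n)\rceil$. Put $A_0=\mathbb R$, $A_l=(-\infty,F^{-1}(p_l)]$ and $B_l=A_{l-1}\setminus A_l$, so that $F(A_l)=F(B_l)=p_l$ for $l\ge1$. Repeated bisection divides $B_l$ into $2^i$ intervals of $F$-mass $p_l2^{-i}$. We call these the cells of depth $i$.

For a $\mathcal G_0$-measurable function $\theta$ with $|\theta|\le1$, put
$$\mathcal E(\theta)=\exp\{n(\hat P-\bar P)\theta-n\bar P\theta^2\}.$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $E\{\mathcal E(\theta)\mid\mathcal G_0\}\le1$.

Consider functions $\theta=\sum_{l\le L}\theta_l1_{I_l}$ built from one of two choices in each block:

- $\theta_l=0$, with weight $1$;
- $I_l$ is a cell of depth $i\ge0$ in $B_l$ and $\theta_l=\pm2^k/\sqrt{np_l}\in[-1,1]$ for an integer $k\ge0$, with weight $4^{-i}2^{-k}$.

The weights in each block sum to at most $9$. Let $\omega(\theta)$ be the product of the weights, and define
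$$\Lambda=\sum_{l=0}^L\mathcal E(1_{A_l})+\sum_\theta\omega(\theta)\mathcal E(\theta).$$
Then $\Lambda\ge1$ and $E(\Lambda\mid\mathcal G_0)\le L+1+9^L$.

*Step 3: reduction to blocks.* Put $x=\log\Lambda$ and $\eta=D(\bar P,F)+(1+x)/n$. Let $\ell$ be the largest $l$ with $p_l\ge\eta$, or $0$ if there is none. Then $\ell\le L$ and $p_\ell<2\eta$. Lemma 1(i) and the bound $\mathcal E(1_{A_l})\le\Lambda$ give, for $l\le L$,
$$\bar P(A_l)\le2p_l+2\eta,\qquad \hat P(A_l)\le4p_l+4\eta. \tag{A.4}$$

For $1\le l\le\ell$, let $N_l$ and $K_l$ be the suprema of $|(\hat P-F)(I)|$ and $|(\bar P-F)(I)|$ over intervals $I\subset B_l$. By (A.4), $N_l\le12p_l$.

Given $\phi$, put $a_l=\phi(F^{-1}(p_l))$. Integrating over the level sets of $\phi$ gives $|(\hat P-F)(\phi1_{B_l})|\le a_lN_l$. Also $\phi\ge a_l$ on $B_{l+1}$, so $F\phi^2\ge\sum a_l^2p_l/2$. Maximizing over the $a_l$ gives
$$U\le2(\hat P+F)(A_\ell)+2\sum_{l\le\ell}\frac{N_l^2}{p_l}\le28\eta+2\sum_{l\le\ell}\frac{N_l^2}{p_l}. \tag{A.5}$$

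Each interval in $B_l$ is a difference of two left half-lines contained in $A_{l-1}$. By (A.4), $(\bar P+F)(A_{l-1})\le8p_l$ for $l\le\ell$. Lemma 1(iii) therefore gives
$$\sum_{l\le\ell}K_l^2/p_l\le CD(\bar P,F). \tag{A.6}$$

*Step 4: blocks with large deviations.* Put $z_l=N_l\sqrt{n/p_l}$. Call $l\le\ell$ *bad* if $N_l>32K_l$ and $z_l>z_0$, where $z_0\ge160$ is a universal constant chosen below.

Fix a bad block and drop its index. Take an interval $I$ with $|(\hat P-F)(I)|\ge N/2$. Let $i_0$ be the least depth with $p2^{-i_0}\le N/16$. Since $N\le12p$, we have $i_0\ge1$, and hence $p2^{-i_0}>N/32>K$.

Round $I$ to a union $I'$ of cells of depth $i_0$: outward if $(\hat P-F)(I)>0$, and inward otherwise. This loses at most the $F$-mass of two cells, so
$$|(\hat P-\bar P)(I')|\ge N/2-N/8-N/32>N/3.$$
The interval $I'$ is a disjoint union of at most two cells of each depth $i\le i_0$. Since $2\sum_{i\ge0}2^{-i/4}<13$, some cell $I_*$ of depth $i\le i_0$ satisfies
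$$|(\hat P-\bar P)(I_*)|\ge2^{-i/4}N/40,\qquad \bar P(I_*)\le p2^{-i}+K\le2p2^{-i}.$$

Put $\theta_*=2^{3i/4}N/(160p)$. Then $\theta_*\le1/5$, because $2^i<32p/N$. Also $\theta_*\sqrt{np}\ge1$. We can therefore choose an admissible coefficient $\theta$, with the sign of $(\hat P-\bar P)(I_*)$, such that $\theta_*/2<|\theta|\le\theta_*$. Its contribution to $\log\mathcal E$ is at least
$$n|\theta|\big\{2^{-i/4}N/40-2\theta_*p2^{-i}\big\}\ge2^{i/2}z^2/25600.$$
Its weight is at least $\exp(-2i-\log z)$. For a large enough universal $z_0$, the contribution plus the logarithm of the weight is at least $cz^2$, for every $i$.

Make this choice in every bad block, and choose zero in the others. The blocks are disjoint, so their contributions add. Since $\omega(\theta)\mathcal E(\theta)\le\Lambda$, we obtain $\sum_{\rm bad}z_l^2\le Cx$.

In every other block, $N_l^2/p_l\le1024K_l^2/p_l+z_0^2/n$. Substituting these bounds and (A.6) into (A.5) gives $U\le C\{D(\bar P,F)+(L+x)/n\}$. ∎

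### A.4. Proofs of the main results

**Proof of Theorem 1.** Fix $j$ and let $n_e=2^e$. Write $\hat P_e$ for the empirical law of the residuals of candidate $j$ in $W_e$. Write $\bar P_e$ for the average of $P_s^j$ over $s\in W_e$.

For $e\ge1$, apply Lemma 3 to epoch $e$ with reference law $\bar P_{e-1}$, which is measurable at the start of that epoch. Call the resulting variable $\Lambda_e$. The products of the variables $\Lambda_e/(2n_e)^C$ form a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, for all $j$ and $k$,
$$\sum_{e=1}^k\log\Lambda_e\le Ck^2+\log(2M/\delta). \tag{A.7}$$

On this event, take any law $F$ and put $b_t=D(P_t^j,F)$. For $t\in W_{e+1}$ with $e\ge1$, invariance and Lemmas 1(ii) and 3 give
$$D(P_t,G_{j,t})=D(P_t^j,\hat P_e)\le C\Big\{b_t+D(\bar P_{e-1},F)+D(\bar P_e,F)+\frac{e+1+\log\Lambda_e}{n_e}\Big\}.$$
By convexity, $n_eD(\bar P_e,F)\le\sum_{s\in W_e}b_s$. The epoch $W_{e+1}$ has $2n_e$ elements, and the first three times contribute at most $12$. Summing and using (A.7),
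$$\sum_{t\le T}D(P_t,G_{j,t})\le C\Big\{\sum_{t\le T}b_t+\log(M/\delta)+\log^2(2T)\Big\}.$$
The event (A.7) does not involve $F$, so we may minimize over $F$ and $j$ on each path. Lemma 2, applied with $\delta/2$, gives (3.2). Integrating the tail gives the bound in expectation. ∎

**Proof of Corollary 1.** Proposition 1(a) implies $e_\tau\le\{2\tau(1-\tau)D\}^{1/2}+D$. Sum over $t$ and apply Cauchy–Schwarz. ∎

**Proof of Theorem 2.** We give two constructions, and repeat candidates if fewer than $M$ are needed.

First let $k=\min(T,\lfloor\log_2M\rfloor)$, $\sigma_t=1$, and let $F_0$ be uniform on $(0,1)$. The candidates are all location sequences with values in $\{0,2\}$ up to time $k$ and equal to zero afterwards. Draw the true sequence uniformly from them. At each $t\le k$, given the observed past, two laws at distance $D=2$ are equally likely. By Lemma 1(ii), the average loss is at least $1/9$. Hence some sequence has cumulative risk at least $k/9$.

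For the second construction, take $m_t=0$, $\sigma_t=1$ and $r(y)=y$. Let $L=\lceil\log_2(2T)\rceil$. For $v\in[-1/2,1/2]^L$, define a law $F_v$ on $(0,1)$ by the density
$$f_v(y)=1+v_l\sin\{2\pi(y-p_l)/p_l\},\qquad p_l<y\le2p_l,\quad l\le L,$$
and $f_v=1$ on $(0,p_L]$. On block $l$ we have $f_v\ge1/2$, $|f_v'|\le\pi/p_l$ and $F_v\le2p_l$. Thus CR($8\pi$) holds.

Since $F_v(3p_l/2)=3p_l/2+v_lp_l/\pi$, Lemma 1(iii) gives
$$D(F_v,F_{v'})\ge c\sum_lp_l(v_l-v_l')^2.$$
Give the $v_l$ independent priors with density $2\cos^2(\pi v)$, whose Fisher information is $4\pi^2$. One observation carries information at most $p_l$ about $v_l$.

The van Trees inequality (Gill and Levit (1995)) says that Bayes squared error is at least the reciprocal of the sum of the prior information and the average sample information. Applied conditionally on the other coordinates, it shows that every estimator of $v_l$ from $t-1$ observations has Bayes squared error at least $(tp_l+4\pi^2)^{-1}$.

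Let $v'$ be a fresh draw from the posterior given these observations. The pairs $(v,Q_t)$ and $(v',Q_t)$ have the same law. By Lemma 1(ii),
$$18\,ED(F_v,Q_t)\ge ED(F_v,F_{v'})\ge c\sum_{l\le L}\frac{p_l}{tp_l+4\pi^2}\ge c\,\frac{\log(2t)}t.$$
Summing over $t\le T$ shows that some $v$ has cumulative risk at least $c\log^2(2T)$.

In both constructions $\mathcal A_T=0$. Use the one with the larger bound. ∎

**Proof of Corollary 2.** Take $F=\mathcal L\{(\epsilon-\xi_k)/(\xi_{k'}-\xi_k)\}$, and put
$$b=1+\frac{\Delta_{k',t}-\Delta_{k,t}}{\xi_{k'}-\xi_k},\qquad a=\Delta_{k,t}-(b-1)\xi_k.$$
If $b>0$, candidate $(k,k')$ with error law $F$ forecasts $\mathcal L\{m_t+\sigma_t(a+b\epsilon)\}$. This proves (a). Together with $D\le4h^2$, it also proves (b) at the times when $b>0$. If $b\le0$, then $|\Delta_{k',t}-\Delta_{k,t}|\ge\xi_{k'}-\xi_k$, and the bound $D\le4$ suffices. ∎

**Proof of Theorem 3.** Let $\langle\cdot\rangle$ denote the average over $s\in W(t)$. Put
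$$d_t=D(P_t,Q_t),\qquad V_{j,t}=\langle D(P_t^j,P_s^j)\rangle,\qquad \hat V_{j,t}=\langle D(Q_t^j,Q_s^j)\rangle.$$
By invariance, $D(P_t^j,Q_t^j)=d_t$ for every $j$. By Lemma 1(ii), each of $V_{j,t}$ and $\hat V_{j,t}$ is at most $C$ times the sum of the other and $d_t+\langle d_s\rangle$.

Since $\hat\jmath_t$ minimizes $\hat V_{j,t}$, for every $j$ and $F$ we have
$$V_{\hat\jmath_t,t}\le C\big\{D(P_t^j,F)+\langle D(P_s^j,F)\rangle+d_t+\langle d_s\rangle\big\}.$$
When we sum over $t$, each $s$ receives total weight at most two from the averages. Thus $\sum_{t=2}^TV_{\hat\jmath_t,t}\le CB_T$ on the event (3.2).

Finally, $H_{j,t}=\langle h^2(P_t^j,P_s^j)\rangle\le768\kappa^2V_{j,t}$ by Proposition 1(b). To bound $\mathcal A_T$, take $F=\mathcal L(a+b\epsilon)$ and use $D\le4h^2$. ∎

**Proof of Theorem 4.** Fix $j$ and $F$. Apply Lemma 3 to the first $n$ residuals, with each predictor revealed before its response. Convexity and Jensen's inequality give
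$$ED(\hat F_j,F)\le C\{ED(P_X^j,F)+\log(2n)/n\}.$$
By Lemma 1(ii), $ED(P_X^j,\hat F_j)$ obeys a bound of the same form.

Apply Lemma 2 to the second half of the sample and integrate its tail. Each new predictor is independent of the current weights, so convexity gives
$$ED(P_X,\bar Q_X)\le\frac1n\sum_tED(P_X,Q_{t,X})\le63\,ED(P_X^j,\hat F_j)+\frac{C\log(2M)}n.$$
Minimize over $j$ and $F$. ∎
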